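\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
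\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Dev}{\mathsf{Device}}
\newcommand{\St}{\mathsf{State}}
\newcommand{\Blk}{\mathsf{Block}}

\title{Adaptive Questions Suffice to Self-Test Any Multiqubit\\ Pure State from Polynomially Many Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Self-testing} is state certification in which the measurement devices are not trusted. In this work, we show that \emph{every} pure $n$-qubit state can be self-tested to infidelity $\eps$ from $\poly(n/\eps)$ copies, provided that the verifier may question the $n$ non-communicating devices adaptively. For each copy, an honest device holds one qubit, receives at most one $O(\log(n/\eps))$-bit question, and answers it with a single-qubit measurement. No auxiliary entanglement is used. The conclusion holds up to local isometries and complex conjugation; if the target is close to a tensor product, each factor may be conjugated separately. The degree of our polynomial is large.

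Polynomial bounds were previously known for structured families of states and, using auxiliary Bell pairs, for Haar-typical states. Our result removes the trust in the measurements from the certification theorem of Gupta, He, and O'Donnell. For qubits and adaptive questions, it resolves an open problem of Liu, Huber, Du, Zhang, and Ma. With non-adaptive questions and the same honest devices, exponentially many copies can be necessary.
\end{abstract}

\section{Introduction}

In \emph{quantum state certification}, a verifier who knows a pure $n$-qubit state $\ket\psi$ must check that a laboratory has prepared it. Huang, Preskill, and Soleimanifar~\cite{HPS} showed that polynomially many single-qubit measurements suffice for almost every target; see \cite{CLSW,CLS} for more robust tests. Gupta, He, and O'Donnell~\cite{GHO} showed that they suffice for every target, if the measurements are chosen adaptively.

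These results assume that each measurement is the one that the verifier asked for. \emph{Self-testing}~\cite{MY} drops this assumption. The qubits are held by $n$ black boxes that cannot communicate with one another, and the verifier exchanges only classical messages with them. Nothing is assumed about the dimensions of the boxes or about what they measure.

It is known that pure entangled states can be self-tested in principle. This was proved for two parties in~\cite{CGS}, for many parties with the help of a network in~\cite{SBRAH}, for $n$ qubits without such help in~\cite{BCAAS}, and recently for all local dimensions in~\cite{HB}. These theorems concern exact correlations, and to our knowledge none of them gives a copy complexity polynomial in~$n$. Polynomial bounds are known for structured targets, such as graph states and GHZ states~\cite{McK,CZSZ}.

The closest prior work is by Liu, Huber, Du, Zhang, and Ma~\cite{LHDZM}. They self-test a Haar-typical state from polynomially many copies, using $n$ additional parties and $2n-1$ auxiliary Bell pairs per copy. They ask whether \emph{arbitrary} states can be self-tested robustly and sample-efficiently, and whether the auxiliary resources can be eliminated. We show that every multiqubit pure state has such a self-test, with no auxiliary resources, if the verifier may choose each question after seeing earlier answers.

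More formally, for $v\in\R^3$ write $\sigma(v)=v_1X+v_2Y+v_3Z$. A \emph{direction} is a unit vector in $\R^3$.

\begin{definition}\label{def:model}
A \emph{test} is a randomized procedure with finitely many possible transcripts that lasts for $n$ time steps. In each step the verifier may send directions to some of the devices that have not yet been questioned, and each of these answers $\pm1$. Her choices may depend on all earlier answers. At the end she outputs a real number, thought of as a penalty. The test has \emph{weight} $W$ if its output always lies in $[-W,W]$.

A \emph{strategy} $S$ consists of a unit vector $\Psi\in\cH_1\otimes\dots\otimes\cH_n\otimes\cH_{\mathrm{env}}$ and Hermitian operators $A_i(t,v)$ on $\cH_i$ with $A_i(t,v)^2=I$. Device $i$ measures $A_i(t,v)$ when it receives $v$ in step $t$. We write $L(S)$ for the expected output of a test $L$ on $S$. The \emph{honest} strategy $S_\psi$ has $\Psi=\ket\psi$ and $A_i(t,v)=\sigma(v)$.
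\end{definition}

The spaces may have any dimension, so mixed states and general measurements are covered by purification and dilation. The dependence on $t$ allows the devices to carry clocks.

No test can detect a local isometry, or the complex conjugation of the state together with all measurements~\cite{MM}. If the target is a tensor product, each factor can be conjugated on its own. The next definition allows for these symmetries.

\begin{definition}\label{def:err}
An \emph{$\eps$-factorization} of $\ket\psi$ is a partition of $[n]$ into blocks $B$, together with states $\ket{\phi_B}$ on the blocks, such that $\ket\phi=\bigotimes_B\ket{\phi_B}$ satisfies $|\ev{\phi|\psi}|^2\ge1-\eps$. On $n$ \emph{data} qubits and $n$ \emph{flag} qubits, define the projector
\[
\Pi=\bigotimes_B\Big(\proj{\phi_B}\otimes\proj{0\cdots0}_B+\proj{\overline{\phi_B}}\otimes\proj{1\cdots1}_B\Big).
\]
The \emph{error} of a strategy with respect to the factorization is
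\[
\err(S)=\inf\Big(1-\big\|\Pi\,(V_1\otimes\dots\otimes V_n)\Psi\big\|^2\Big),
\]
where the infimum is over isometries $V_i:\cH_i\to\C^2_{\mathrm{data}}\otimes\C^2_{\mathrm{flag}}\otimes\cH_i'$.
\end{definition}

When a test is repeated, the devices may keep quantum memory and may communicate between rounds. We write $S_r$ for their strategy in round $r$, conditioned on the earlier transcripts.

\begin{maintheorem}
For every pure $n$-qubit state $\ket\psi$ and all $0<\eps,\delta<1/2$, there are an $\eps$-factorization of $\ket\psi$ and a protocol with the following properties. The protocol repeats one adaptive test, with $O(\log(n/\eps))$-bit questions, for $N=\poly(n/\eps)\ln(1/\delta)$ rounds.
\begin{itemize}
\item Honest devices, using one copy of $\ket\psi$ per round, are accepted with probability at least $1-\delta$. This remains true if noise changes the conditional distribution of each round's transcript by a sufficiently small $1/\poly(n/\eps)$ in total variation distance.
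\item For arbitrary devices, the probability that the protocol accepts while $\frac1N\sum_r\err(S_r)>\eps$ is at most $\delta$.
\end{itemize}
Moreover, in the access model of Definition~\ref{def:access}, such a protocol can be found with probability $1-\delta$, and then run, in time $\poly(n,1/\eps,\log(1/\delta))$.
\end{maintheorem}

The Main Theorem comes from a statement about a single copy.

\begin{theorem}\label{thm:main}
For every pure $n$-qubit state $\ket\psi$ and $0<\eps<1/2$, there are an $\eps$-factorization of $\ket\psi$ and an adaptive test $L$, with weight $\poly(n/\eps)$ and $O(\log(n/\eps))$-bit questions, such that
\begin{itemize}
\item $L(S_\psi)\le\eps$;
\item $L(S)\ge\err(S)$ for every strategy $S$.
\end{itemize}
If the factorization has one block, then $\ket\phi=\ket\psi$. If $\ket\psi$ has real amplitudes, so does every $\ket{\phi_B}$.
\end{theorem}

To deduce the Main Theorem, apply Theorem~\ref{thm:main} with $\eps/4$, and let $W$ be the weight. Accept if the average output is at most $\eps/2$. By Azuma's inequality, after $O(W^2\eps^{-2}\ln(1/\delta))$ rounds the average output is within $\eps/8$ of $\frac1N\sum_rL(S_r)$, except with probability $\delta$. Noise of size $\eps/(16W)$ changes each expectation by at most $\eps/8$. This gives both items. The running time is treated in Section~\ref{sec:access}.

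Two cases deserve mention. Suppose first that across every bipartition, the largest squared Schmidt coefficient of $\ket\psi$ is at most $1-\lambda$. For $\eps<\lambda$ there can be only one block, so $\ket\psi$ itself is self-tested, up to a \emph{global} conjugation, from $\poly(n,1/\lambda,1/\eps)$ copies. Second, if $\ket\psi$ is real then conjugation has no effect. Small error then says that the data qubits are close to $\ket\psi$, with no assumption on its entanglement.

The quantity $L(S)$ is a linear function of the ordinary Bell correlations of the devices. Adaptivity is what lets us estimate it from few copies. It does have a physical cost: the devices must be isolated by shielding, since their measurements cannot all be spacelike separated. The lower bound of~\cite{GHO} implies that adaptivity cannot be dropped from our model. Call a test \emph{non-adaptive} if all of its questions are fixed before any answer is received.

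\begin{theorem}\label{thm:lower}
There is $c>0$ such that for all large $n$ there are an $n$-qubit state $\ket\psi$ and a strategy $S$ with no entanglement between the devices for which the following hold. First, $\err(S)\ge1/4$ for every $0.01$-factorization of $\ket\psi$. Second, any protocol consisting of at most $2^{cn}$ non-adaptive tests, each chosen in light of the earlier rounds, distinguishes independent runs of $S$ from independent runs of $S_\psi$ with advantage at most $2^{-cn}$.
\end{theorem}

We give the short derivation in Section~\ref{sec:lower}.

\paragraph{Techniques.}
As in~\cite{SCAA,BCAAS}, we check a device by having most of the others steer it into a two-qubit entangled state and then running a Bell test. Three obstacles stand between this idea and a polynomial bound.

First, a device could be honest whenever the steering succeeds and cheat whenever it fails. We therefore construct steering procedures that leave inverse-polynomial entanglement on \emph{every} branch.

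Second, an adaptive question can tell a device the whole history of the test. We limit this by drawing the questions of the certification stage from a set of polynomial size, and by checking all of them on the unconditioned state.

Third, each device might conjugate its measurements independently of the others, which leaves $2^n$ conjugation patterns. We show that the subtest of~\cite{GHO} can be adapted to enforce the outcome distribution of any adaptive measurement, \emph{whatever the pattern is}. This lets us compare the devices along the edges of a spanning forest.

\paragraph{Future directions.}
We have kept the proof short at the expense of its exponents, and the degree of the resulting polynomial is in the hundreds. What is the true copy complexity? Our honest devices hold one qubit each. Does the theorem hold for local dimension $d$ with $\poly(n,d,1/\eps)$ copies? Finally, Theorem~\ref{thm:lower} concerns honest devices that measure one copy at a time. Can adaptivity be avoided if each device may jointly measure its qubits from many copies?

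\section{The Test}

In this section we prove Theorem~\ref{thm:main}. All constants hidden by $O(\cdot)$ and $\poly(\cdot)$ are absolute.

We use two simple facts about tests. If $L_k$ has weight $W_k$ and $c_k>0$, then $\sum_kc_kL_k$ is a test of weight $\sum_kc_kW_k$: run $L_k$ with probability proportional to $c_kW_k$ and rescale its output. Also, changing the distribution of the transcript by $d$ in total variation distance changes the expected output of a test of weight $W$ by at most $2Wd$.

\subsection{Decision Trees That Localize Entanglement}

\begin{definition}
A \emph{decision tree} (DT) measures one new qubit in each step, choosing the qubit and the direction as a function of the earlier outcomes. It may leave some qubits unmeasured. When it is applied to a pure state $\ket\chi$, we write $\ket{\chi_x}$ for the state of the unmeasured qubits at node $x$. If an outcome has conditional probability zero, we assign it the state of the opposite outcome. Thus $\ket{\chi_x}$ is defined at every node.
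\end{definition}

\begin{definition}
If $\rho_R$ is the marginal of $\ket\chi$ on a set $R$ of qubits, let $\Ent_R(\chi)=1-\Tr\rho_R^2$. This is unchanged when $R$ is replaced by its complement, and $1-\|\rho_R\|\le\Ent_R(\chi)$. For two-qubit states we omit the subscript.
\end{definition}

The first lemma is a form of the Bloch sphere argument of~\cite{GHO}; see also~\cite{WSHV,ZZJ}.

\begin{lemma}\label{lem:two}
Let $J$ be a set of qubits of $\ket\chi$, and let $O_1,O_2$ be Hermitian operators on the other qubits. There is a DT that measures exactly $J$ such that $\bra{\chi_\ell}O_k\ket{\chi_\ell}=\bra\chi O_k\ket\chi$ for $k=1,2$ and every leaf $\ell$.
\end{lemma}

\begin{proof}
Take $j\in J$. The two maps $v\mapsto\ev{\sigma_j(v)\otimes(O_k-\ev{O_k})}$ are real linear functionals on $\R^3$, so both vanish at some direction $v$. Then
\[
\big\langle\tfrac12(I\pm\sigma_j(v))\otimes(O_k-\ev{O_k})\big\rangle=0.
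\]
Hence measuring $\sigma_j(v)$ preserves both expectations, whichever outcome occurs. Repeat with the other qubits of $J$.
\end{proof}

Popescu and Rohrlich~\cite{PR} (see also~\cite{GG}) showed that any entangled pure state can be steered to an entangled pair with nonzero probability. We need a quantitative version. The step from correlation to entanglement in its proof follows an idea of Verstraete, Popp, and Cirac~\cite{VPC}.

\begin{lemma}\label{lem:localize}
Let the qubits of $\ket\chi$ be divided into nonempty sets $J$ and $R$.
\begin{enumerate}
\item[(a)] There is a DT that measures all but one qubit of $J$, and no qubit of $R$, such that every leaf $\ell$ has $\Ent_R(\chi_\ell)\ge\Ent_R(\chi)/|J|$. The surviving qubit may depend on $\ell$.
\item[(b)] For each $j\in J$ there is a DT $\cT_j$ that measures exactly $J\setminus\{j\}$, and these satisfy
\[
\sum_{j\in J}\ \E_{\ell\sim\cT_j}\Ent_R(\chi_\ell)\ge\Ent_R(\chi).
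\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a \emph{walk} that measures the qubits of $J$ in a fixed order. When it reaches qubit $j$, let $\ket{\chi'}$ be the current state and $\rho$ its marginal on $R$. The walk picks a direction $v$ with $\bra{\chi'}\sigma_j(v)\ket{\chi'}=0$. Let $\Delta_j$ be the partial trace of $\sigma_j(v)\proj{\chi'}$ onto $R$. This operator is Hermitian and traceless, and it is determined before qubit $j$ is measured. The two outcomes are equally likely. They change $\rho$ to $\rho\pm\Delta_j$, and so they change its purity by
\begin{equation}\label{eq:purity}
\Tr\Delta_j^2\pm2\Tr(\rho\Delta_j).
\end{equation}
When the walk ends, the state of $R$ is pure. Thus the changes \eqref{eq:purity} add up to $\Ent_R(\chi)$ on every path.

To \emph{stop at $j$}, leave qubit $j$ unmeasured and measure the later qubits of $J$ using Lemma~\ref{lem:two}, preserving $\ev{\sigma_j(v)}=0$. In the eigenbasis $\ket\pm$ of $\sigma_j(v)$, each leaf state has the form $(\ket+\ket{\alpha_+}+\ket-\ket{\alpha_-})/\sqrt2$ with unit vectors $\alpha_\pm$. Put $O=\operatorname{sign}(\Delta_j)$, and let $c_\ell$ be the expectation of $\sigma_j(v)\otimes O$ at the leaf $\ell$. Then
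\[
c_\ell^2\le\Big(\tfrac12\big\|\proj{\alpha_+}-\proj{\alpha_-}\big\|_1\Big)^2=1-|\ev{\alpha_+|\alpha_-}|^2=2\Ent_R(\chi_\ell).
\]
Conditioned on the node where we stopped, the mean of $c_\ell$ is $\Tr(O\Delta_j)=\|\Delta_j\|_1$. Since $\Delta_j$ is traceless, $\|\Delta_j\|\le\frac12\|\Delta_j\|_1$. Hence, under the same conditioning,
\begin{equation}\label{eq:stop}
\E_\ell\Ent_R(\chi_\ell)\ge\tfrac12\|\Delta_j\|_1^2\ge\Tr\Delta_j^2 .
\end{equation}

For (b), let $\cT_j$ follow the walk and stop at $j$. The second term of \eqref{eq:purity} has mean zero, so $\sum_j\E\Tr\Delta_j^2=\Ent_R(\chi)$. Now apply \eqref{eq:stop}.

So far each direction has been subject to only one linear constraint. For (a), we impose a second. In the walk, require also that $\Tr(\rho\Delta_j)=\bra{\chi'}\sigma_j(v)\otimes\rho\ket{\chi'}=0$. Then $\sum_j\Tr\Delta_j^2=\Ent_R(\chi)$ on every path, so we can always stop at the first $j$ with $\Tr\Delta_j^2\ge\Ent_R(\chi)/|J|$. After stopping, preserve also $\ev{\sigma_j(v)\otimes O}$. Then $c_\ell=\|\Delta_j\|_1$ at every leaf, and \eqref{eq:stop} holds without the expectation.
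\end{proof}

\begin{corollary}\label{cor:cut}
Let $B$ be a nonempty proper subset of the qubits of $\ket\chi$. For $i\in B$ and $j\notin B$ there are DTs $\cT_{B,i,j}$, measuring all qubits except $i$ and $j$, such that the numbers $e(B,i,j)=\E_{\ell\sim\cT_{B,i,j}}\Ent(\chi_\ell)$ satisfy
\[
\sum_{i\in B,\ j\notin B}e(B,i,j)\ge\Ent_B(\chi).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:localize}(b) with $J=B$. At each leaf of $\cT_i$, apply it again with $R=\{i\}$ and with $J$ the complement of $B$.
\end{proof}

\subsection{Our Test and Its Two Subtests}

The first subtest forces a device to act as a qubit, up to conjugation. The second certifies the state of devices that act in this way.

\begin{definition}
Let $\sigma^0(v)=\sigma(v)$ and $\sigma^1(v)=\sigma(v)^{\mathsf T}=v_1X-v_2Y+v_3Z$. For a mixed state $\rho$ of $m$ qubits and $f\in\{0,1\}^m$, the \emph{twisted strategy} $(\rho,f)$ gives qubit $i$ of $\rho$ to device $i$, which answers the direction $v$ by measuring $\sigma^{f_i}(v)$.
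\end{definition}

\begin{lemma}\label{lem:round}
Modify a test of weight $W$ by replacing each direction, as it is sent, with a direction at distance at most $\eta$ from it. On any twisted strategy, the expected output changes by at most $Wn\eta$.
\end{lemma}

\begin{proof}
Each projector moves by at most $\eta/2$ in operator norm. Thus one replacement changes the joint state of the answers and the unmeasured qubits by at most $\eta/2$ in trace distance. At most $n$ questions are asked, so the distribution of the answers changes by at most $n\eta/2$.
\end{proof}

An \emph{$\eta$-net} will mean a finite set $\cN$ of directions that comes within $\eta$ of every direction, contains the coordinate vectors $e_k$ and the vectors $(e_k+e_l)/\sqrt2$ for $k\ne l$, and is closed under signed permutations of the coordinates. There is one of size $O(\eta^{-2})$. By symmetry,
\begin{equation}\label{eq:iso}
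\E_{v\in\cN}vv^{\mathsf T}=I/3.
\end{equation}
The elements $q=(t,v)$ of $\cQ=[n]\times\cN$ are the \emph{standard questions}.

We next define an isometry for device $i$ of an arbitrary strategy, in the style of Gowers and Hatami~\cite{GH}. Put $G_k=A_i(1,e_k)$ for $k=1,2,3$, and set
\begin{equation}\label{eq:V}
V_i=\frac1{\sqrt8}\sum_{\alpha\in\{0,1\}^3}\ket\alpha\otimes G_1^{\alpha_1}G_2^{\alpha_2}G_3^{\alpha_3}\ :\ \cH_i\to\C^8\otimes\cH_i .
\end{equation}
This is an isometry because the $G_k$ are unitary. On $\C^8$ let
\[
\Gamma_1=X\otimes Z\otimes Z,\qquad\Gamma_2=I\otimes X\otimes Z,\qquad\Gamma_3=I\otimes I\otimes X,\qquad\Gamma(v)=\sum_kv_k\Gamma_k .
\]
Any three anticommuting Hermitian involutions form a direct sum of copies of $(X,Y,Z)$ and $(X,-Y,Z)$. Here each occurs twice, since $\Gamma_1\Gamma_2\Gamma_3$ is traceless. We may therefore identify $\C^8$ with a data qubit, a flag qubit, and a spare qubit so that
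\begin{equation}\label{eq:Gamma}
\Gamma(v)=\sum_{f\in\{0,1\}}\sigma^f(v)\otimes\proj f\otimes I .
\end{equation}

\begin{definition}
For $q=(t,v)\in\cQ$ let $D_{i,q}=V_iA_i(t,v)-\Gamma(v)V_i$. The \emph{defect} of device $i$ is
\[
\dft_i(S)=\sum_{q\in\cQ}\|D_{i,q}\Psi\|^2 .
\]
\end{definition}

The defect is measured on the unconditioned state $\Psi$. Because it sums over all standard questions, it nevertheless controls what happens in an adaptive test.

\begin{lemma}\label{lem:hybrid}
Let $L$ be a test of weight $W$ that questions only the devices in a set $U$ and sends only directions in $\cN$. Let $\widetilde S$ be the strategy with state $(\bigotimes_{i\in U}V_i)\Psi$ in which the devices of $U$ measure $\Gamma(v)$. Then
\[
|L(S)-L(\widetilde S)|\le2W\sum_{i\in U}\sqrt{\dft_i(S)} .
\]
\end{lemma}

\begin{proof}
Fix the verifier's randomness. If in a transcript $z$ device $i$ receives $q=(t,v)$ and answers $a$, let
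\[
M_i^z=V_i\,\tfrac12\big(I+aA_i(t,v)\big),\qquad\widetilde M_i^z=\tfrac12\big(I+a\Gamma(v)\big)V_i,
\]
so that $M_i^z-\widetilde M_i^z=\frac a2D_{i,q}$. If device $i$ is not questioned in $z$, let both operators be $V_i$. Measuring $z$ in the unit vectors
\[
\sum_z\ket z\otimes\Big(\bigotimes_{i\in U}M_i^z\Big)\Psi\qquad\text{and}\qquad\sum_z\ket z\otimes\Big(\bigotimes_{i\in U}\widetilde M_i^z\Big)\Psi
\]
produces the transcripts of $S$ and of $\widetilde S$. It suffices to show that these vectors are within $\sum_i\sqrt{\dft_i(S)}$ of each other.

Change $M$ to $\widetilde M$ one device at a time. When device $i$ is changed, let $K_z$ be the tensor product of the operators currently used for the other devices. Fix $q$ and $a$. The sum of $K_z^\dagger K_z$ over the transcripts in which device $i$ receives $q$ and answers $a$ is at most $I$. Indeed, these are some of the outcomes of the measurement obtained by running the test with device $i$ replaced by a box that always answers $a$. So the squared norm of the change is at most $\sum_{q,a}\frac14\|D_{i,q}\Psi\|^2\le\dft_i(S)$. The triangle inequality completes the proof.
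\end{proof}

We can now state the guarantees of the two subtests.

\begin{theorem}[Device subtest]\label{thm:device}
Let $0<\lambda,\tau<1$, and suppose that $\Ent_{\{i\}}(\psi)\ge\lambda$. There is a test $\Dev_i$ of weight $\poly(|\cQ|/(\lambda\tau))$ such that $\Dev_i(S_\psi)=0$ and, for every strategy $S$,
\[
\dft_i(S)\le\Dev_i(S)+\tau .
\]
\end{theorem}

Write the projector of Definition~\ref{def:err} as $\Pi=\sum_f\Pi_f\otimes\proj f$. Thus $\Pi_f=0$ unless $f$ is constant on every block.

\begin{theorem}[State subtest]\label{thm:state}
For every pure $m$-qubit state $\ket\chi$ and $0<\eps<1$, there are an $\eps$-factorization of $\ket\chi$ and a test $\St$ of weight $O(m^9/\eps^2)$ such that $\St(S_\chi)\le\eps$ and, for every twisted strategy,
\[
\St(\rho,f)\ge1-\Tr(\rho\,\Pi_f).
\]
If there is one block, its state is $\ket\chi$. If $\ket\chi$ is real, so are the states of all blocks.
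\end{theorem}

These are proved in Sections~\ref{sec:device} and~\ref{sec:state}. We first combine them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps'=\eps/10$. Let $W=O(n^9/\eps^2)$, with $W\ge1$, bound the weight in Theorem~\ref{thm:state} for accuracy $\eps'$ and all $m\le n$. Set
\[
\lambda=\frac{\eps'^2}{nW^2},\qquad\eta=\frac{\eps'}{nW},\qquad\tau=\eta^2,
\]
and fix an $\eta$-net $\cN$.

\emph{The factorization.} Let $U=\{i:\Ent_{\{i\}}(\psi)\ge\lambda\}$. Each $i\notin U$ is a block by itself, and $\ket{\phi_i}$ is a top eigenvector of its marginal, chosen real if $\ket\psi$ is real. By a union bound, the vector $(\bigotimes_{i\notin U}\bra{\phi_i})\ket\psi$ has squared norm at least $1-n\lambda$. Let $\ket\chi$ be its normalization, which is a state on $U$. Apply Theorem~\ref{thm:state} to $\ket\chi$ with accuracy $\eps'$ to obtain the remaining blocks and the test $\St$. (If $U$ is empty, take $\St=0$.) Then $|\ev{\phi|\psi}|^2\ge(1-\eps')(1-n\lambda)\ge1-\eps$. The last two assertions of Theorem~\ref{thm:main} hold by construction.

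\emph{The test.} Let $\St'$ be $\St$ with its directions rounded to $\cN$, and put
\[
L'=\St'+\frac{nW^2}{\eps'}\sum_{i\in U}\Dev_i .
\]
This test has weight $W'=\poly(n/\eps)$.

\emph{Completeness.} The marginal of $\ket\psi$ on $U$ is within trace distance $\sqrt{n\lambda}=\eps'/W$ of $\ket\chi$. Together with Lemma~\ref{lem:round}, this gives
\[
L'(S_\psi)=\St'(S_\psi)\le\St(S_\chi)+2\eps'+Wn\eta\le4\eps' .
\]

\emph{Soundness.} Given $S$, use the isometry \eqref{eq:V} for $i\in U$. For $i\notin U$, use the isometry that appends the data qubit $\ket{\phi_i}$ and the flag $\ket0$. Suppose that measuring the flags of $U$ gives $f$ with probability $p_f$ and leaves the data qubits of $U$ in the state $\rho_f$. By \eqref{eq:Gamma}, the strategy $\widetilde S$ behaves as the mixture of the twisted strategies $(\rho_f,f)$ with weights $p_f$. Theorem~\ref{thm:state} and Lemmas~\ref{lem:round} and~\ref{lem:hybrid} give
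\[
\err(S)\le\sum_fp_f\big(1-\Tr(\rho_f\Pi_f)\big)\le\St(\widetilde S)\le\St'(S)+\eps'+2W\sum_{i\in U}\sqrt{\dft_i(S)} .
\]
By the AM--GM inequality and Theorem~\ref{thm:device},
\[
2W\sqrt{\dft_i(S)}\le\frac{\eps'}n+\frac{nW^2}{\eps'}\big(\Dev_i(S)+\tau\big)=\frac{2\eps'}n+\frac{nW^2}{\eps'}\Dev_i(S).
\]
Therefore $\err(S)\le L'(S)+3\eps'$.

\emph{Short questions.} Obtain $L$ from $L'$ by rounding every direction to an $\eps'/(nW')$-net and adding $3\eps'$ to the output. Each question now takes $O(\log(n/\eps))$ bits, and $L(S_\psi)\le8\eps'$ by Lemma~\ref{lem:round}. Given any $S$, let $S'$ be the strategy that rounds its question and then acts as $S$ does. It has the same state as $S$, and hence the same error. So $L(S)=L'(S')+3\eps'\ge\err(S)$.
\end{proof}

\subsection{Analysis of the Device Subtest (Proof of Theorem~\ref{thm:device})}\label{sec:device}

We first treat two devices, Alice and Bob. Alice is the device being checked. We drop her index, writing $A_q$, $V$, and $D_q$.

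\begin{lemma}\label{lem:pair}
Let $\ket\xi$ be a two-qubit state with $\Ent(\xi)\ge\beta>0$. There are four auxiliary directions for Alice, three directions for Bob, and a Bell expression $\mathcal B$ in these questions and Alice's standard questions, with the following properties. Its coefficients are at most $\poly(|\cQ|/(\beta\tau))$ in absolute value. Honest devices sharing $\ket\xi$ have $\ev{\mathcal B}=0$. For arbitrary observables and any unit vector $\Psi$,
\[
\sum_{q\in\cQ}\|D_q\Psi\|^2\le\bra\Psi\mathcal B\ket\Psi+\tau .
\]
\end{lemma}

Here a Bell expression is a real linear combination of the identity, single observables, and products of one observable of Alice with one of Bob. The vector $\Psi$ may include other systems.

\begin{proof}
Choose local bases in which $\ket\xi=\cos\theta\ket{00}+\sin\theta\ket{11}$ with $0<\theta\le\pi/4$. In this proof $X,Y,Z$ refer to these bases. Put $s=\sin2\theta$ and $c=\cos2\theta$. Then $s^2=2\Ent(\xi)\ge2\beta$ and $1-c\ge s^2/2$.

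Bob's three observables are $B_1,B_2,B_3$. His directions are chosen so that honestly they are $X,-Y,Z$. Write $B(u)=\sum_ku_kB_k$. For $q=(t,v)$, let $u_q$ be the coordinate vector of $\sigma(v)$ with respect to Alice's $X,Y,Z$. The map $v\mapsto u_q$ is a rotation.

\medskip\noindent\emph{Step 1: $B_1$ and $B_2$ nearly anticommute with $B_3$.}
We use a tilted CHSH expression~\cite{AMP,BP}, with a sum of squares of the kind found in~\cite{BSB}. Fix $k\in\{1,2\}$, and let $\sin\gamma=s/\sqrt2$ and $\cos\gamma=\sqrt{(1+c^2)/2}$. Alice has two auxiliary observables $C_\pm$ for this $k$. Honestly they are $\cos\gamma\,Z\pm\sin\gamma\,X$ if $k=1$, and $\cos\gamma\,Z\pm\sin\gamma\,Y$ if $k=2$. Define
\[
\widehat Z=\frac{C_++C_-}{2\cos\gamma},\qquad\widehat X=\frac{C_+-C_-}{\sqrt2}.
\]
Both have norm at most $\sqrt2$. From $C_\pm^2=I$ we get $\{\widehat X,\widehat Z\}=0$ and $(1+c^2)\widehat Z^2+\widehat X^2=2I$. Expanding the squares now shows that
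\[
\mathcal B_k:=4I-2\widehat ZB_3-2c\widehat Z-2\widehat XB_k=\big(B_3-\widehat Z\big)^2+\big(B_k(I-c\widehat Z)-\widehat X\big)^2 .
\]
Put $b_k=\bra\Psi\mathcal B_k\ket\Psi\ge0$. For honest devices, $\widehat Z=Z$ and $\widehat X$ is $sX$ or $sY$. Using $(I-cZ)\ket\xi=s(\sin\theta\ket{00}+\cos\theta\ket{11})$, one checks that both squares annihilate $\ket\xi$. So honestly $b_k=0$.

In general, write $\approx$ for equality up to $O(\sqrt{b_k})$ in norm, and let $M=B_k(I-cB_3)$. The two squares give $\widehat Z\Psi\approx B_3\Psi$ and then $\widehat X\Psi\approx M\Psi$. Alice's operators commute with Bob's, so
\[
0=\{\widehat X,\widehat Z\}\Psi\approx\{B_3,M\}\Psi=(I-cB_3)\{B_k,B_3\}\Psi .
\]
The last equality holds because $\{B_k,B_3\}$ commutes with $B_3$. As $\|(I-cB_3)^{-1}\|\le2/s^2$, we conclude that
\begin{equation}\label{eq:kappa}
\kappa_k:=\|\{B_k,B_3\}\Psi\|=O\big(\sqrt{b_k}/s^2\big).
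\end{equation}

\medskip\noindent\emph{Step 2: Bob predicts all of Alice's standard observables on a filtered state.}
Let $F=(I-cB_3)^{1/2}$ and $\Phi=F\Psi$. The filter $F$ occurs only in the analysis. Define
\[
d^2=\E_{q\in\cQ}\big\|(A_q-B(u_q))\Phi\big\|^2 .
\]
Honestly $\Phi=s(\ket{00}+\ket{11})/\sqrt2$ and $B(u_q)=A_q^{\mathsf T}$, so $d=0$. In general, \eqref{eq:iso} gives $\E_qB(u_q)^2=I$, and hence
\[
d^2=\bra\Psi\Big(2F^2-2\E_qA_q\,FB(u_q)F\Big)\ket\Psi .
\]
We have $FB_3F=B_3-cI$. For $k=1,2$, let $E_\pm=(I\pm B_3)/2$. Then
\[
FB_kF-sB_k=(1-c-s)E_+B_kE_++(1+c-s)E_-B_kE_-,\qquad E_\pm B_kE_\pm=\pm\tfrac12E_\pm\{B_k,B_3\}.
\]
Thus $\|(FB_kF-sB_k)\Psi\|\le\kappa_k$. Consider the Bell expression
\[
\mathcal B_0=2(I-cB_3)-2\E_qA_q\big(su_{q,1}B_1+su_{q,2}B_2+u_{q,3}(B_3-cI)\big),
\]
and put $b_0=\bra\Psi\mathcal B_0\ket\Psi$. We have shown that
\begin{equation}\label{eq:d}
|d^2-b_0|\le2(\kappa_1+\kappa_2).
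\end{equation}
In particular, honestly $b_0=0$.

\medskip\noindent\emph{Step 3: Bounding the defect.}
Let $\zeta=\sqrt{|\cQ|}\,d$, so that $\|(A_q-B(u_q))\Phi\|\le\zeta$ for every $q$. Call an operator $T$ of Alice \emph{small} if $\|T\|=O(1)$ and $\|T\Phi\|=O(\zeta)$. If $T$ is small, then clearly $A_qT$ is small. So is $TA_q$, because $TA_q\Phi$ is within $O(\zeta)$ of $B(u_q)T\Phi$ and $\|B(u_q)\|\le\sqrt3$. Each operator below is obtained by a bounded number of such steps.

Let $G(v)=\sum_kv_kG_k$. For $q=(t,v)$, the operator $T_q=A_q-G(v)$ is small, because each $G_k$ is a standard observable and $B(u_q)$ is linear in $v$. Taking $v=(e_k+e_l)/\sqrt2$ with $k\neq l$, we see that
\[
-\tfrac12\{G_k,G_l\}=A_q^2-G(v)^2=A_qT_q+T_qG(v)
\]
is small as well.

Write $G^\alpha=G_1^{\alpha_1}G_2^{\alpha_2}G_3^{\alpha_3}$. The $\ket\alpha$ component of $\sqrt8\,(VG_k-\Gamma_kV)$ is
\[
G^\alpha G_k-(-1)^{\sum_{l>k}\alpha_l}\,G^{\alpha\oplus e_k}.
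\]
Moving $G_k$ to the left expresses this as a sum of at most two anticommutators, each multiplied on both sides by short words in the $G$'s. So it is small. Since
\[
D_q=VT_q+\sum_kv_k(VG_k-\Gamma_kV),
\]
we get $\|D_q\Phi\|=O(\zeta)$. Finally, $F$ acts on Bob's space, so $D_q\Psi=F^{-1}D_q\Phi$, and $\|F^{-1}\|^2\le2/s^2$. Hence
\[
\sum_q\|D_q\Psi\|^2\le a\,d^2\qquad\text{for some }a=O(|\cQ|^2/s^2).
\]

By \eqref{eq:kappa} and \eqref{eq:d}, $a\,d^2\le ab_0+a'(\sqrt{b_1}+\sqrt{b_2})$ for some $a'=O(a/s^2)$. The numbers $a$ and $a'$ do not depend on the strategy. Since $a'\sqrt{b_k}\le\tau/2+a'^2b_k/(2\tau)$, the expression
\[
\mathcal B=a\mathcal B_0+\frac{a'^2}{2\tau}(\mathcal B_1+\mathcal B_2)
\]
has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:device}]
Take the DT of Lemma~\ref{lem:localize}(a) with $R=\{i\}$. Each leaf $\ell$ leaves qubit $i$ and one other qubit $j(\ell)$ in a state with $\Ent(\psi_\ell)\ge\lambda/n$. Let $\mathcal B_\ell$ be the expression of Lemma~\ref{lem:pair} for this state, with device $i$ as Alice and device $j(\ell)$ as Bob. The test $\Dev_i$ is as follows.
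\begin{enumerate}
\item Choose one of Alice's $|\cQ|+4$ question labels and one of Bob's three labels, uniformly at random.
\item Run the DT in steps $1,\dots,n-2$, reaching a leaf $\ell$.
\item If Alice's label is a standard question $(t,v)$, send her $v$ in step $t$, alongside the DT. Otherwise, send her the corresponding auxiliary direction for $\ell$ in step $n$. Send Bob his direction for $\ell$ in step $n$.
\item Each term of $\mathcal B_\ell$ is assigned in advance to one pair of labels that measures it. Evaluate the terms assigned to the chosen pair on the answers, and output their sum multiplied by $3(|\cQ|+4)$.
\end{enumerate}
This schedule is possible because a standard question does not depend on $\ell$. The weight is as claimed, since $|\cQ|\ge n$.

Let $P_\ell$ be the product of the projectors of the $n-2$ devices questioned on the path to $\ell$. These projectors sum to $I$ and commute with all operators of device $i$. Alice's answer does not influence any question, so
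\[
\Dev_i(S)=\sum_\ell\bra\Psi P_\ell\,\mathcal B_\ell\,P_\ell\ket\Psi .
\]
For honest devices each term is zero. In general, apply Lemma~\ref{lem:pair} to each nonzero $P_\ell\Psi$ after normalizing it. The operators $D_{i,q}$ do not depend on $\ell$, so
\[
\dft_i(S)=\sum_\ell\sum_q\|D_{i,q}P_\ell\Psi\|^2\le\Dev_i(S)+\tau\sum_\ell\|P_\ell\Psi\|^2=\Dev_i(S)+\tau .\qedhere
\]
\end{proof}

\subsection{Analysis of the State Subtest (Proof of Theorem~\ref{thm:state})}\label{sec:state}

We will use the one-copy certification theorem for trusted measurements.

\begin{theorem}[Gupta, He, and O'Donnell~\cite{GHO}]\label{thm:GHO}
For every pure $b$-qubit state $\ket\phi$ there is a randomized procedure that measures each qubit of a state $\rho$ once, in an adaptively chosen basis, and rejects with probability between $(1-\bra\phi\rho\ket\phi)/b$ and $1-\bra\phi\rho\ket\phi$. It runs in time $O(b)$ in the access model of Definition~\ref{def:access}.
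\end{theorem}

A twisted strategy has the statistics of a partial transpose of $\rho$. This need not be a quantum state, so Theorem~\ref{thm:GHO} does not apply to it. The next lemma is a variant of the subtest in~\cite{GHO} whose analysis needs positivity for only one qubit at a time.

\begin{lemma}\label{lem:enforce}
Let $\cT$ be a DT that measures all $m$ qubits of $\ket\chi$. There is a test $L_\cT$ with outputs in $\{0,1\}$ such that $L_\cT(S_\chi)=0$ and the following holds. For every twisted strategy $S$, the distributions of the leaf of $\cT$ under $S$ and under $S_\chi$ are at total variation distance at most $m\sqrt{L_\cT(S)}$.
\end{lemma}

\begin{proof}
The test chooses $k\in[m]$ uniformly and runs $k-1$ steps of $\cT$, reaching a node $x$. Suppose that $\cT$ would next measure qubit $i$ in direction $v$, and let $g_x=\bra{\chi_x}\sigma_i(v)\ket{\chi_x}$. The test instead measures all the other remaining qubits, using Lemma~\ref{lem:two} to preserve this expectation. At the resulting leaf $\ell$, the target state of qubit $i$ is pure, and its Bloch vector $u_\ell$ satisfies $u_\ell\cdot v=g_x$. The test sends $u_\ell$ to device $i$ and outputs $1$ exactly when the answer is $-1$. Honest devices never give this answer.

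Now let $S$ be twisted. Conditioned on $x$ and $\ell$, the mean answer of device $i$ to any direction $w$ is $r_\ell\cdot w$ for some $r_\ell$ in the unit ball. Indeed, $r_\ell$ is the Bloch vector of its qubit, reflected if $f_i=1$. The output is $1$ with probability $p_\ell=(1-r_\ell\cdot u_\ell)/2$, and
\[
|r_\ell\cdot v-g_x|^2\le|r_\ell-u_\ell|^2\le2-2\,r_\ell\cdot u_\ell=4p_\ell .
\]
Measuring the other qubits does not change the marginal of qubit $i$. So when $\cT$ itself is run on $S$, the mean answer at node $x$ is $\E_\ell[r_\ell\cdot v]$. The distributions of the answer at $x$ under $S$ and $S_\chi$ therefore differ by at most $\E_\ell\sqrt{p_\ell}$ in total variation distance.

Couple the two runs of $\cT$ step by step. They separate with probability at most $\sum_{k=1}^m\E_{x,\ell}\sqrt{p_\ell}$, where $x$ has depth $k-1$ and $x,\ell$ are generated by $S$. By Jensen's inequality this is at most $m\sqrt{L_\cT(S)}$.
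\end{proof}

We use this to compare the conjugation bits of two devices. The underlying fact is that the partial transpose of an entangled pure state has largest eigenvalue below $1$. It serves a similar purpose in~\cite{SBRAH,LHDZM}.

\begin{lemma}\label{lem:edge}
Suppose that a DT measures all qubits of $\ket\chi$ except $i$ and $j$, and that $\E_\ell\Ent(\chi_\ell)\ge\beta>0$. Then there is a test with outputs in $[0,(16m/\beta)^2]$ whose expected output is $0$ on $S_\chi$ and at least $1$ on every twisted strategy with $f_i\ne f_j$.
\end{lemma}

\begin{proof}
Extend the DT in nine ways, by measuring qubits $i$ and $j$ along coordinate axes $e$ and $e'$. Call the two answers $a$ and $a'$. Let $\mu_\ell\le1/2$ be the smaller squared Schmidt coefficient of $\ket{\chi_\ell}$. Then $\Ent(\chi_\ell)=2\mu_\ell(1-\mu_\ell)\le2\mu_\ell$. Using the classical shadow estimator~\cite{HKP}, define
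\[
h=\bra{\chi_\ell}\ \frac{I+3a\,\sigma(e)}2\otimes\frac{I+3a'\sigma(e')}2\ \ket{\chi_\ell}-(1-\mu_\ell).
\]
The first term lies in $[-2,4]$, so $|h|\le4$.

Let $e,e'$ be uniform. For honest devices, the mean of the tensor product given $\ell$ is $\proj{\chi_\ell}$. Hence $\E h=\E\mu_\ell\ge\beta/2$.

For a twisted strategy with $f_i\ne f_j$, the mean of the tensor product given $\ell$ is the transpose, on exactly one qubit, of some two-qubit state. The partial transpose of $\proj{\chi_\ell}$ has eigenvalues $1-\mu_\ell$, $\mu_\ell$, and $\pm\sqrt{\mu_\ell(1-\mu_\ell)}$. The largest is $1-\mu_\ell$, so $\E h\le0$.

It follows that the total variation distance between the two leaf distributions, averaged over the nine extended trees $\cT$, is at least $\beta/16$. By Lemma~\ref{lem:enforce} and Jensen's inequality, the average of $L_\cT(S)$ is at least $(\beta/16m)^2$. The required test runs $L_\cT$ for a random one of the nine trees and multiplies its output by $(16m/\beta)^2$.
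\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Let $\beta=\eps/(10m^3)$.

\emph{The blocks.} Begin with singleton blocks. While there are a block $B$, a qubit $i\in B$, and a qubit $j\notin B$ with $e(B,i,j)\ge\beta$, merge $B$ with the block containing $j$. Record the edge $\{i,j\}$ and the tree $\cT_{B,i,j}$. At the end, the recorded edges form a spanning tree of each block. We will use only two properties of the thresholds: each recorded tree has $e\ge\beta$, and each triple $(B,i,j)$ remaining at the end has $e\le3\beta$. By Corollary~\ref{cor:cut}, each final block satisfies
\[
\Ent_B(\chi)\le3\beta\,|B|\,(m-|B|)\le m^2\beta .
\]

\emph{The states of the blocks.} For each block $B$, let $\ket{\phi_B}$ be the random state left on $B$ when the other qubits of $\ket\chi$ are measured in the computational basis. It is real if $\ket\chi$ is real, and it equals $\ket\chi$ if $B=[m]$. The mean of $\proj{\phi_B}$ is the marginal $\chi_B$ of $\ket\chi$, so
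\[
\E\big[1-\bra{\phi_B}\chi_B\ket{\phi_B}\big]=\Ent_B(\chi)\le m^2\beta .
\]
Let $\Blk_B$ be the test that runs the procedure of Theorem~\ref{thm:GHO} for $\ket{\phi_B}$ on the devices in $B$. It outputs $|B|$ on rejection and $0$ otherwise. The mean of $\sum_B\Blk_B(S_\chi)$ over the choice of the states is at most $m^3\beta=\eps/10$. Fix any choice for which
\begin{equation}\label{eq:blocks}
\sum_B\Blk_B(S_\chi)\le\eps .
\end{equation}

Suppose that $f$ is constant on every block. On a block where $f=1$, measuring transposed observables on the marginal $\rho_B$ is equivalent to measuring the original observables on $\rho_B^{\mathsf T}$. This is a quantum state, and $\bra{\phi_B}\rho_B^{\mathsf T}\ket{\phi_B}=\bra{\overline{\phi_B}}\rho_B\ket{\overline{\phi_B}}$. Theorem~\ref{thm:GHO} and a union bound over the blocks therefore give
\begin{equation}\label{eq:constant}
\sum_B\Blk_B(\rho,f)\ge1-\Tr(\rho\,\Pi_f).
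\end{equation}
For the honest strategy, \eqref{eq:blocks} and \eqref{eq:constant} show that the $\ket{\phi_B}$ form an $\eps$-factorization of $\ket\chi$.

\emph{The test.} Let $\St$ be the sum of the tests $\Blk_B$ and the tests of Lemma~\ref{lem:edge} for the recorded edges. Its weight is at most $m+m(16m/\beta)^2=O(m^9/\eps^2)$, and all its summands are nonnegative. By \eqref{eq:blocks}, $\St(S_\chi)\le\eps$. If $f$ is constant on every block, the required lower bound follows from \eqref{eq:constant}. Otherwise $f_i\ne f_j$ for some recorded edge, and then $\St(\rho,f)\ge1$.
\end{proof}

\subsection{Access Model and Computational Efficiency}\label{sec:access}

We use the access model of~\cite{GHO}, with unit-cost arithmetic on real numbers. As noted there, the oracle can be implemented efficiently for matrix product states of small bond dimension.

\begin{definition}\label{def:access}
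The verifier may submit any tensor product $P$ of single-qubit projectors, with identity factors allowed, and she receives $\bra\psi P\ket\psi$.
\end{definition}

By taking ratios of queries, she can simulate the same oracle for any state obtained from $\ket\psi$ by conditioning on single-qubit outcomes. This covers $\ket\chi$, the states $\ket{\phi_B}$ of Section~\ref{sec:state}, and the state at every node of our DTs. For any of these states, $O(1)$ queries determine the marginal on any three qubits.

Such marginals are all that the tests need. Lemma~\ref{lem:localize}(a) is used only with $|R|=1$, so each constraint on a direction involves at most three qubits. Lemma~\ref{lem:localize}(b) is used with large $R$, but its trees only have to choose $v$ with $\ev{\sigma_j(v)}=0$ and then preserve this expectation; the operators $\Delta_j$ and $O$ appear only in its analysis. Lemma~\ref{lem:enforce} likewise preserves a one-qubit expectation. The expressions $\mathcal B_\ell$ are computed from two-qubit states, and the nets have polynomial size. The tests $\Blk_B$ are efficient by Theorem~\ref{thm:GHO}. So each round takes time $\poly(n/\eps)$, with the DTs generated only along the path that is followed.

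It remains to make the choices that precede the first round. The set $U$ and the states $\ket{\phi_i}$ for $i\notin U$ come from one-qubit marginals. For the choices in the proof of Theorem~\ref{thm:state}, note that the oracle lets the verifier sample honest transcripts.

She estimates each $e(B,i,j)$ to within $\beta$ by sampling, and merges when an estimate is at least $2\beta$. This takes at most $m^3$ estimates and ensures the two properties used in the proof. Next, by Markov's inequality, a random choice of the $\ket{\phi_B}$ has $\sum_B\Blk_B(S_\chi)\le\eps/5$ with probability at least $1/2$. She draws $O(\log(1/\delta))$ choices, estimates this sum to within $\eps/5$ for each, and keeps one whose estimate is at most $2\eps/5$. That choice satisfies \eqref{eq:blocks}. By Hoeffding's inequality, $\poly(n,1/\eps,\log(1/\delta))$ samples make all of these steps succeed with probability $1-\delta$. This completes the proof of the Main Theorem.

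\section{Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $\Lambda(\psi)$ be the largest fidelity of $\ket\psi$ with a product of $n$ single-qubit states.

\begin{lemma}\label{lem:sep}
If the joint state of the devices in $S$ is a mixture of product states, then $\err(S)\ge1-\Lambda(\psi)-\sqrt\eps$ for every $\eps$-factorization of $\ket\psi$.
\end{lemma}

\begin{proof}
Apply any local isometries and measure the flags. For each outcome $f$, the data qubits are left in a mixture $\rho_f$ of product states. Conjugating some of the factors $\ket{\phi_B}$ does not change $\Lambda(\phi)=\prod_B\Lambda(\phi_B)$, so $\Tr(\rho_f\Pi_f)\le\Lambda(\phi)$. The states $\ket\phi$ and $\ket\psi$ are within trace distance $\sqrt\eps$, so $\Lambda(\phi)\le\Lambda(\psi)+\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Section~3 of~\cite{GHO} constructs a pure state $\ket\psi$ and a mixture $\rho$ of product states with two properties. First, $\bra\psi\rho\ket\psi\le2^{-\Omega(n)}$. Second, in every product basis the outcome distributions of $\ket\psi$ and $\rho$ are within $2^{-\Omega(n)}$ in total variation distance.

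Let $S$ make the honest measurements on $\rho$. In a non-adaptive test, the transcripts of $S$ and $S_\psi$ are within $2^{-\Omega(n)}$ of each other. Coupling the rounds one at a time proves the second assertion, for small enough $c$.

For the first assertion, let $\ket\pi$ be a product state with $|\ev{\pi|\psi}|^2=\Lambda:=\Lambda(\psi)$. Measuring in a product basis that contains $\ket\pi$ shows that $\bra\pi\rho\ket\pi\ge\Lambda-o(1)$. Splitting $\ket\pi$ into its components parallel and orthogonal to $\ket\psi$ shows that $\|\rho^{1/2}\ket\pi\|\le o(1)+\sqrt{1-\Lambda}$. Hence $\Lambda\le1/2+o(1)$. Lemma~\ref{lem:sep} now gives $\err(S)\ge0.4-o(1)\ge1/4$.
\end{proof}

\begin{remark}
A local hidden variable model is a mixture of deterministic strategies, and Lemma~\ref{lem:sep} applies to these. Suppose that $\Lambda(\psi)\le1-\lambda$, and apply Theorem~\ref{thm:main} with $\eps=\lambda^2/16$. Every local model then has expected output at least $3\lambda/4$, while the honest devices have expected output at most $\lambda/16$. Thus adaptive questions demonstrate the nonlocality of any such state from $\poly(n/\lambda)$ copies. This is a quantitative form, for qubits, of the theorem that all entangled pure states are nonlocal~\cite{PR,GG}.
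\end{remark}

\end{document}
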